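# Letting the Line Search Choose the Sample: A Deterministic Inexact Proximal Gradient Algorithm with a Near-Optimal Number of Component Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact proximal gradient algorithms with line search evaluate a sum of $n$ convex functions exactly and try to save on its gradient. This paper determines how many component gradients are needed in that model, up to an absolute constant factor and an additive term $n\ln n$. We give a deterministic algorithm in which the function values of the line search select the one gradient to be recomputed. It needs the accuracy $\varepsilon$ and a bound $R$ on the initial distance to a solution, but no smoothness assumption or constant. It computes $O(n\ln(2n)+N_*)$ component gradients, where $N_*$ is determined by the unknown moduli of continuity of the individual gradients. For $L_i$-Lipschitz gradients, $N_*=R\sum_i\sqrt{L_i/(n\varepsilon)}$. Function values are counted separately: the whole sum is evaluated a logarithmic number of times per gradient. Conversely, for every choice of moduli and in sufficiently high dimension, $\Omega(n+N_*)$ gradients are necessary. This holds even for randomized algorithms that know the moduli and receive any dimension-independent number of function values free.

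**Keywords:** proximal gradient algorithm, line search, finite sum, inexact gradient, oracle complexity

## 1. Introduction

Consider the large-scale separable problem

$$\min_{x\in\mathbb R^m}F(x):=\frac1n\sum_{i=1}^nf_i(x)+h(x),\tag{1}$$

where each $f_i:\mathbb R^m\to\mathbb R$ is convex and $h$ is proper, lower semicontinuous and convex. We assume that (1) has a solution $x_*$ with $\|x^0-x_*\|\le R$, where $x^0\in\operatorname{dom}h$ and $R>0$ are given. If $f_i$ is not differentiable, "gradient" means any subgradient.

In 2009, Beck and Teboulle [2] accelerated the proximal gradient algorithm. In 2015, Nesterov [3] showed that a line search adapts to unknown Hölder smoothness. In 2016, Bello Cruz and Nghia [4] gave line searches that need no Lipschitz assumption. On problem (1), all these methods compute $n$ component gradients per iteration.

The paper [1], which is our starting point, combines a line search of [4] with subsampled gradients while keeping function values exact. The same model is used in [5]. The results of [1] are convergence under gradient errors $O(k^{-a})$ with $a>1$, and an $o(1/k)$ rate when the step sizes stay away from zero. Its sampling rule then needs about $k^{2a}$ components at iteration $k$, so the saving ends after finitely many iterations. This leaves a basic question. *If a line search evaluates the sum anyway, and no Lipschitz constant is known, how few component gradients suffice?*

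The best available bounds come from randomized methods, for which values and gradients are charged alike.

- If every $\nabla f_i$ is $L$-Lipschitz, about $n+R\sqrt{nL/\varepsilon}$ calls are necessary and, up to logarithms, sufficient [6] [7] [8]. Woodworth and Srebro [6] also proved that deterministic methods need $\Omega(nR\sqrt{L/\varepsilon})$ calls.
- For known, unequal constants $L_i$ and a $\sigma$-strongly convex sum, Jin, Sidford and Tian [9] obtained $\tilde O(n+\sum_i\sqrt{L_i/(n\sigma)})$ by sampling in proportion to $\sqrt{L_i}$.
- Liu et al. [10] adapt to an unknown common Lipschitz constant. Rodomanov, Jiang and Stich [11] adapt to unknown Hölder smoothness, with a bound in terms of the largest Hölder constant. Both need the diameter of the domain.

We show that, in the model of [1], the values computed by the line search can replace both random sampling and knowledge of the constants. Suppose the gradient of $f_i$ has modulus of continuity $\omega_i$ on the ball of radius $6R$ about $x^0$ (Definition 2). Every finite convex function has such a modulus. Let $r_i(\delta)$ solve $r\,\omega_i(r)=\delta$, and define $N_*$ by

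$$N_*^{3/2}=R\sum_{i=1}^n\frac1{r_i(n\varepsilon/N_*)}.\tag{2}$$

Algorithm 1 is deterministic and has inputs $x^0,R,\varepsilon$. It finds an $\varepsilon$-optimal point with $O(n\ln(2n)+N_*)$ component gradients (Theorems 1 and 2). In high dimension, no randomized algorithm with a dimension-independent number of function values can do with fewer than a constant times $n+N_*$, even if it knows every $\omega_i$ (Theorem 3). The bounds agree up to an absolute constant whenever $N_*\ge n\ln(2n)$. Three special cases of (2) are as follows.

| Components | $\omega_i(t)$ | $N_*$ |
|---|---|---|
| Lipschitz gradients | $L_it$ | $R\sum_i\sqrt{L_i/(n\varepsilon)}$ |
| Hölder gradients | $H_it^\nu$ | $(n^\nu\bar HR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$, where $\bar H=\big(\frac1n\sum_iH_i^{1/(1+\nu)}\big)^{1+\nu}$ |
| Nonsmooth | $G_i$ | $\big(\frac R\varepsilon\cdot\frac1n\sum_iG_i\big)^2$ |

Components of different types may be mixed. The first row is the convex counterpart of the rate in [9], obtained without randomness and without the $L_i$. The second replaces the largest Hölder constant in [11] by a power mean. We know of no earlier method that attains these gradient counts for unknown, unequal constants, and no earlier deterministic method that attains them for known ones.

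The comparison concerns gradients only. Algorithm 1 evaluates all $n$ function values a logarithmic number of times per gradient, so it does not contradict the deterministic lower bound of [6]. Its additive term $n\ln n$ is also larger than the term $n\ln\ln n$ in [11].

Several ingredients have earlier sources. Stored gradients come from the incremental aggregated gradient method [12]. Refreshing them only when a test fails is the idea of lazily aggregated gradients [13], and related ideas appear in bundle methods with on-demand accuracy [14] and in sampling by duality gaps [15]. Event-triggered discretizations of accelerated flows appear in [16]. Our energy is of the estimate-sequence type [3] [17]. The lower bound uses the smoothed maximum of Guzmán and Nemirovski [18] with random directions as in [6].

The new ingredient is a threshold that rises with the age of each stored gradient. When a linearization error crosses this threshold, it must be growing at a known minimum rate. A correction step converts that rate into a decrease of the energy, and this decrease bounds the number of crossings.

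## 2. Preliminaries

We use the Euclidean inner product and norm. Put $F_*=F(x_*)$, $\varphi_i=f_i/n$ and

$$B=\{x:\|x-x^0\|\le6R\}.$$

A point $x$ is *$\varepsilon$-optimal* if $F(x)-F_*\le\varepsilon$. A *tangent* of $\varphi_i$ at $w$ is an affine function $\ell(x)=\varphi_i(w)+\langle s,x-w\rangle$ with $s\in\partial\varphi_i(w)$. It satisfies $\ell\le\varphi_i$ and costs one component gradient.

**Definition 1.** For $a>0$, the proximal operator is
$$\operatorname{prox}_{ah}(z)=\arg\min_u\{ah(u)+\tfrac12\|u-z\|^2\}.$$

**Lemma 1.** *Fix $z,g\in\mathbb R^m$ and put $z(a)=\operatorname{prox}_{ah}(z-ag)$.*

1. *For every $u\in\operatorname{dom}h$,*
$$a\big[\langle g,z(a)-u\rangle+h(z(a))-h(u)\big]\le\tfrac12\|z-u\|^2-\tfrac12\|z(a)-u\|^2.$$
2. *If $-g_*\in\partial h(x_*)$, then $\|z(a)-x_*\|\le\|z-x_*\|+a\|g-g_*\|$.*
3. *If $0<a<a'$, then $a\|z(a')-z(a)\|\le(a'-a)\|z(a')-z\|$.*

**Proof.** Part 1 is the subgradient inequality for $(z-z(a))/a-g\in\partial h(z(a))$. Parts 2 and 3 follow from nonexpansiveness of the proximal operator [19] and the identities
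$$x_*=\operatorname{prox}_{ah}(x_*-ag_*),\qquad z(a')=\operatorname{prox}_{ah}\big(\tfrac a{a'}z+(1-\tfrac a{a'})z(a')-ag\big).\qquad\square$$

**Definition 2.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. A convex function $f$ *has modulus $\omega$ on a set* if $\|s-s'\|\le\omega(t)$ whenever $u,u'$ lie in the set, $\|u-u'\|\le t$, $s\in\partial f(u)$ and $s'\in\partial f(u')$.

Every modulus is continuous and satisfies

$$\omega(r)\min\{1,t/r\}\le\omega(t)\le\omega(r)\max\{1,t/r\}.\tag{3}$$

Subgradients of a finite convex function are bounded on $B$, so a constant modulus always exists there. We fix any moduli $\omega_i$ of the $f_i$ on $B$. They are used only in the analysis. With $r_i$ as in the introduction, put

$$S(N)=R\sum_{i=1}^n\frac1{r_i(n\varepsilon/N)}.$$

**Lemma 2.** *Equation (2) has a unique positive solution. Moreover, $S(N)\le N\sqrt{N_*}$ for $N\ge N_*$, and $S(N)\ge N\sqrt{N_*}$ for $N\le N_*$.*

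**Proof.** The function $r\omega_i(r)$ increases continuously and strictly from $0$ to $\infty$. Since $\omega_i$ is nondecreasing, $r_i(\lambda\delta)\le\lambda r_i(\delta)$ for $\lambda\ge1$. Thus $S(N)/N$ is positive, continuous and nonincreasing. It meets $\sqrt N$ exactly once, and both inequalities follow. $\square$

**Lemma 3.** *Let $\|x-x_*\|\le4R$. Let $\ell$ be any tangent of $\varphi_i$, let $\ell'$ be a tangent at $x$, and put $d=\nabla\ell'-\nabla\ell$. For $\delta>0$, $r=r_i(n\delta)$ and $0<t\le R$,*
$$t\|d\|\le\varphi_i(x)-\ell(x)+\delta(1+t^2/r^2).$$

**Proof.** We may assume $d\ne0$. Both $x$ and $u=x-td/\|d\|$ lie in $B$. The subgradient inequality at $u$ gives $\varphi_i(u)\le\ell'(u)+t\omega_i(t)/n$. Therefore
$$0\le\varphi_i(u)-\ell(u)\le\varphi_i(x)-\ell(x)-t\|d\|+t\omega_i(t)/n.$$
By (3), the last term is at most $\delta\max\{t/r,t^2/r^2\}\le\delta(1+t^2/r^2)$. $\square$

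The next lemma is a form of the standard random-direction argument. It is needed only for the lower bound.

**Lemma 4.** *Let $v_1,\dots,v_J$ be independent and uniform on the unit spheres of mutually orthogonal $D$-dimensional subspaces, with orthogonal projections $\Pi_j$. A randomized player adaptively submits at most $P<D$ points. After submitting $x$, the player learns every $\langle v_j,x\rangle$ and may ask for any of the vectors to be disclosed. For $\gamma>0$, with probability at least $1-JP/(D\gamma^2)$, every submitted point satisfies*

$$|\langle v_j,x\rangle|\le\gamma\|\Pi_jx\|\quad\text{for all }v_j\text{ undisclosed when }x\text{ is submitted}.\tag{4}$$

**Proof.** Fix $j$, and condition on the player's randomness and on the other vectors. Apply Gram–Schmidt to the projections $\Pi_jx$ of the points submitted before $v_j$ is disclosed. When a projection adds no new direction, or when these points run out, continue with any new orthogonal unit vector of the subspace.

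This gives orthonormal vectors $u_1,\dots,u_P$ such that $u_t$ is determined by the numbers $c_s=\langle v_j,u_s\rangle$, $s<t$. Given these numbers, the remaining part of $v_j$ is rotationally symmetric in the complement of $u_1,\dots,u_{t-1}$. Hence
$$\mathbb E[c_t^2\mid c_1,\dots,c_{t-1}]=\frac{1-\sum_{s<t}c_s^2}{D-t+1},$$
and $\mathbb Ec_t^2=1/D$ by induction. Markov's inequality gives $\sum_tc_t^2\le\gamma^2$ with probability at least $1-P/(D\gamma^2)$. This implies (4) for the index $j$. A union bound completes the proof. $\square$

## 3. Convergence Analysis of the Algorithm

### 3.1. An inexact proximal gradient algorithm with value-triggered updates

The algorithm stores one tangent $\ell_i$ of each $\varphi_i$. Its inexact gradient is $g=\sum_i\nabla\ell_i$. The *linearization error*
$$e_i=\varphi_i-\ell_i\ge0$$
can be evaluated from function values alone.

The number $A$ is the sum of all step sizes so far. Each stored tangent has a weight $\mu_i$, which grows with $A$. The number $b_i$ is the weight that the tangent had when it was computed.

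---

**Algorithm 1.** Inexact proximal gradient algorithm with value-triggered updates

Given $x^0,R,\varepsilon$, put $\bar A=8R^2/\varepsilon$ and $N=8n$.

**Step 1 (start a run).** Put $\eta=R^2/N$, $\eta_j=\eta(1+j/N)$, $k=0$ and $A=\bar A/N^4$. For every $i$, let $\ell_i$ be a tangent at $x^0$ and put $b_i=\mu_i=A$. Set
$$x=z=\operatorname{prox}_{Ah}(x^0-Ag).$$
If $\max_iAe_i(x)>\eta$, go to Step 5.

**Step 2 (line search).** Put $x(0)=x$. For $a>0$ define
$$z(a)=\operatorname{prox}_{ah}(z-ag),\qquad x(a)=\frac{Ax+az(a)}{A+a},$$
and for $a\ge0$ define
$$W_i(a)=(A+a)\,e_i(x(a))-4\eta\Big(1-\frac{b_i}{\mu_i+a}\Big),\qquad W(a)=\max_iW_i(a).$$
If $W(\bar A-A)\le\eta_{k+1}$, output $x(\bar A-A)$ and stop.

Otherwise bisect the interval $[0,\bar A-A]$. Accept a midpoint $a$ if
$$\eta_k<W(a)\le\eta_{k+1}.\tag{5}$$
A midpoint with $W(a)\le\eta_k$ becomes the left endpoint, and one with $W(a)>\eta_{k+1}$ becomes the right endpoint. If none of the first $\lceil7\log_2N\rceil$ midpoints is accepted, go to Step 5.

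**Step 3 (move).** Choose $i$ with $W_i(a)=W(a)$. Replace $(x,z,A)$ by $(x(a),z(a),A+a)$, and add $a$ to every $\mu_j$.

**Step 4 (update one gradient).** Compute a tangent $\ell'$ of $\varphi_i$ at $x$, and put
$$d=\nabla\ell'-\nabla\ell_i,\qquad b=\min\{\mu_i,\ \sqrt\eta/\|d\|\},$$
with $b=\mu_i$ if $d=0$. Set
$$z\leftarrow z-bd,\qquad\ell_i\leftarrow\ell',\qquad g\leftarrow g+d,\qquad b_i\leftarrow b,\qquad\mu_i\leftarrow b,\qquad k\leftarrow k+1.$$
If $k<N$, return to Step 2.

**Step 5 (restart).** Double $N$ and return to Step 1.

---

A *trial* is one proximal step followed by the evaluation of $f_1,\dots,f_n$ at one point. This is the work needed to evaluate the sum once at a new point.

Throughout a run, $0<b_i\le\mu_i\le A\le\bar A$. Whenever Step 2 begins, we also have

$$W(0)\le\eta_k.\tag{6}$$

Indeed, Step 1 checks this for $k=0$. Afterwards the updated component has $W_i(0)=0$, and (5) covers the others.

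For the analysis, keep an affine function $\Lambda_i$ for each component. It starts as $A\ell_i$. A move adds $a\ell_i$ to it, and an update of component $i$ adds $b(\ell'-\ell_i)$. Since $b\le\mu_i$, the function $\Lambda_i$ is always $\mu_i\ell_i$ plus a nonnegative combination of earlier tangents with total weight $A-\mu_i$. Hence $\Lambda_i\le A\varphi_i$.

Put $\ell=\sum_i\ell_i$ and define the energy

$$V=A\big[\ell(x)+h(x)\big]-\sum_i\Lambda_i(x_*)-Ah(x_*)+\tfrac12\|z-x_*\|^2.$$

The inequalities $\Lambda_i\le A\varphi_i$ give

$$A\big[F(x)-F_*\big]+\tfrac12\|z-x_*\|^2\le V+\sum_iAe_i(x).\tag{7}$$

**Proposition 1.** *After Step 1, $V\le R^2/2$. A move with any $a>0$ does not increase $V$. For an update, put $u=b_i/\mu_i$ and $v=b/\mu_i$, with $b_i,\mu_i$ taken at the start of Step 4. Then $u,v\in(0,1]$, and the update changes the energy by*

$$V^+-V\le\eta\big[\tfrac52+4(1-u)-4uv\big].\tag{8}$$

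**Proof.** By convexity of $\ell+h$, a move changes $V$ by at most
$$a\big[(\ell+h)(z(a))-(\ell+h)(x_*)\big]+\tfrac12\|z(a)-x_*\|^2-\tfrac12\|z-x_*\|^2.$$
This is nonpositive by Lemma 1(1). Step 1 is a move from $A=0$, $z=x^0$, so it gives $V\le R^2/2$.

Now let $x,z,A,\mu_i$ be the values at the start of Step 4, and let $x^-$ be the point before the preceding move. The affine function $\Delta=\ell'-\ell_i$ has gradient $d$ and satisfies $\Delta\le e_i$, with equality at $x$. The update changes the energy by

$$\begin{aligned}V^+-V&=A\Delta(x)-b\Delta(x_*)-b\langle d,z-x_*\rangle+\tfrac12b^2\|d\|^2\\&=Ae_i(x)-b\Delta(z)+\tfrac12b^2\|d\|^2.\end{aligned}\tag{9}$$

By (5), the first term is at most $2\eta+4\eta(1-u)$. By the choice of $b$, the last term is at most $\eta/2$.

It remains to bound $\Delta(z)$ from below. Since $az=Ax-(A-a)x^-$,
$$a\Delta(z)=A\Delta(x)-(A-a)\Delta(x^-)\ge Ae_i(x)-(A-a)e_i(x^-).$$
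By (5) and (6), the selected component satisfied $W_i(a)>W_i(0)$ in the line search. The right-hand side therefore exceeds
$$4\eta b_i\Big(\frac1{\mu_i-a}-\frac1{\mu_i}\Big)\ge\frac{4\eta b_ia}{\mu_i^2}.$$
Thus $b\Delta(z)\ge4\eta uv$. Substituting in (9) proves (8). $\square$

**Theorem 1.** *Any point output by Algorithm 1 is $\varepsilon$-optimal. In a run that passes the test in Step 1, all iterates $x,z$ lie within $4R$ of $x_*$. So does every trial point $x(a)$ with $W(a)\le\eta_{k+1}$.*

**Proof.** Consider a state of such a run, or the state that a move with $W(a)\le\eta_{k+1}$ would produce. Since $\eta_j\le2\eta$ for $j\le N$, this state satisfies

$$Ae_i(x)\le6\eta\quad\text{for all }i.\tag{10}$$

There have been at most $N$ updates, and by (8) each raises $V$ by at most $\frac{13}2\eta$. Hence $V\le7R^2$. As $N\ge8n$, inequality (7) gives
$$A\big[F(x)-F_*\big]+\tfrac12\|z-x_*\|^2\le7R^2+6n\eta\le8R^2.$$
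It follows that $\|z-x_*\|\le4R$. The same bound holds for $x$, which is a convex combination of such points. At the output, $A=\bar A$, so $F(x)-F_*\le\varepsilon$. $\square$

### 3.2. Complexity of Algorithm 1

By (8), an update lowers the energy whenever $u$ and $v$ are close to $1$. We now show that the total deviation of $u$ and $v$ from $1$ is controlled by the moduli.

**Theorem 2.** *Let $\omega_1,\dots,\omega_n$ be any moduli of $f_1,\dots,f_n$ on $B$, and put*
$$\mathcal N=n\ln(2n)+N_*.$$
*Algorithm 1 outputs an $\varepsilon$-optimal point after $O(\mathcal N)$ component gradients and $O(\mathcal N\ln(2\mathcal N))$ trials. The implied constants are absolute.*

**Proof.** A run uses at most $n+N$ gradients and $O(N\ln N)$ trials, and $N$ doubles between runs. It is therefore enough to show that a run with $N\ge10^7\mathcal N$ never reaches Step 5. There are three ways to reach that step, and we exclude each.

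Put $\delta=\varepsilon/N=8\eta/\bar A$ and write $r_i$ for $r_i(n\delta)$. Lemma 2 gives $S(N)\le N\sqrt{N_*}\le N^{3/2}$. Let $\Omega=\frac1n\sum_i\omega_i(12R)$. By (3),
$$\Omega\le\sum_i\frac\delta{r_i}\Big(1+\frac{12R}{r_i}\Big)\le\frac\delta R\big(S(N)+12S(N)^2\big)\le\frac{13\varepsilon N^2}R,$$
so that

$$\bar A\,\Omega\le104N^2R.\tag{11}$$

By Theorem 1, all tangents are taken at points of $B$. Each $e_i$ is therefore $\Omega$-Lipschitz on $B$, and it is at most $12R\Omega$ there.

Since the $\varphi_i$ are finite, the subdifferential sum rule [19] gives $g_*\in\sum_i\partial\varphi_i(x_*)$ with $-g_*\in\partial h(x_*)$. At all times $\|g-g_*\|\le\Omega$.

*(i) The test in Step 1 is passed.* Here $A=\bar A/N^4$. Lemma 1(2) and (11) give $\|x-x_*\|\le R+A\Omega\le2R$. Thus $x\in B$ and
$$Ae_i(x)\le12RA\Omega\le1248R^2/N^2\le\eta.$$

*(ii) Every bisection accepts a midpoint.* Suppose not. Its final interval $[a,a']$ has length $\xi\le\bar A/N^7$, with $W(a)\le\eta_k$ and $W(a')>\eta_{k+1}$. By Theorem 1, $z$ and $x(a)$ lie within $4R$ of $x_*$. By Lemma 1(2) and (11),
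$$\|z(a')-x_*\|\le(4+104N^2)R.$$
We have the identity
$$(A+a')\big(x(a')-x(a)\big)=a\big(z(a')-z(a)\big)+\xi\big(z(a')-x(a)\big),$$
where the first term on the right is absent if $a=0$. Lemma 1(3) then yields
$$(A+a')\|x(a')-x(a)\|\le\xi\big(\|z(a')-z\|+\|z(a')-x(a)\|\big)\le224\,\xi N^2R.$$
Since $A\ge\bar A/N^4$, we get $\|x(a')-x(a)\|\le224R/N\le R$. Hence $x(a')\in B$. The term subtracted in the definition of $W_i$ increases with $a$. Consequently, for every $i$,
$$\begin{aligned}W_i(a')-W_i(a)&\le\xi e_i(x(a))+(A+a')\,\Omega\,\|x(a')-x(a)\|\\&\le236\,\xi\,\Omega N^2R\le\frac{24544R^2}{N^3}\le\frac\eta N.\end{aligned}$$
This contradicts $W(a')-W(a)>\eta_{k+1}-\eta_k=\eta/N$.

*(iii) There are fewer than $N$ updates.* We use $uv\ge1-(1-u)-(1-v)$ and $1-t\le\ln(1/t)$ in (8) to obtain

$$\frac{V^+-V}\eta\le-\frac32+8\ln\frac1u+4\ln\frac1v.\tag{12}$$

Fix $i$, and let $\sum^{(i)}$ denote a sum over the updates of component $i$. At each of them, $v/u$ is the ratio of the new $b_i$ to the old one. These ratios telescope. Since $b_i$ starts at $\bar A/N^4$ and never exceeds $\bar A$,

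$${\sum}^{(i)}\ln\frac1u\le{\sum}^{(i)}\ln\frac1v+4\ln N.\tag{13}$$

Next consider an update of component $i$ with $v<1$, so that $b=\sqrt\eta/\|d\|<\mu_i$. Apply Lemma 3 with
$$t=\min\Big\{R,\ r_i\sqrt{\eta/(A\delta)}\Big\}.$$
By (10) and $\delta\le8\eta/A$, it gives $t\|d\|\le15\eta/A$. If $t=R$, then
$$\mu_i\|d\|\le A\|d\|\le15\sqrt{\eta/N}\le\sqrt\eta,$$
contrary to $v<1$. So $t=r_i\sqrt{\eta/(A\delta)}$, and hence $b\ge r_i\sqrt{A/\delta}\,/15$. It follows that

$$\ln\frac1v\le\frac{\mu_i-b}b\le\frac{15\sqrt\delta}{r_i}\cdot\frac{\mu_i-b}{\sqrt A}.\tag{14}$$

The weight $w=A-\mu_i$ of the earlier tangents starts at $0$ and changes only at updates of component $i$. There it rises to $w^+=w+\mu_i-b\le A$. Therefore
$$\frac{\mu_i-b}{\sqrt A}\le\frac{w^+-w}{\sqrt{w^+}}\le2\big(\sqrt{w^+}-\sqrt w\big).$$
Summing (14) gives
$${\sum}^{(i)}\ln\frac1v\le\frac{30\sqrt{\delta\bar A}}{r_i}\le\frac{85R}{r_i\sqrt N}.$$
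Over all components, Lemma 2 now gives

$$\sum_i{\sum}^{(i)}\ln\frac1v\le\frac{85\,S(N)}{\sqrt N}\le85\sqrt{NN_*}.\tag{15}$$

Suppose that $N$ updates occur. Initially $V/\eta\le N/2$. At the end $V/\eta\ge-6n$, by (7) and (10). Summing (12) and using (13) and (15), we obtain
$$-6n\le\frac N2-\frac{3N}2+1020\sqrt{NN_*}+32n\ln N.$$
That is, $N\le6n+32n\ln N+1020\sqrt{NN_*}$. But for $N\ge10^7\mathcal N$, both $6n+32n\ln N$ and $1020\sqrt{NN_*}$ are less than $N/2$. This contradiction completes the proof. $\square$

Substituting $\omega_i(t)=H_it^\nu$ in (2) gives the table in the introduction. We record three further consequences.

**Corollary 1.**

1. *If every $f_i$ is continuously differentiable, Algorithm 1 uses $o(\varepsilon^{-2})$ gradients as $\varepsilon\to0$.*

2. *Suppose that each $\nabla f_i$ is $L_i$-Lipschitz and that $F(x)-F_*\ge\frac\sigma2\operatorname{dist}(x,\arg\min F)^2$ for all $x$. Let $\sigma>0$ and a bound $\varepsilon_0\ge F(x^0)-F_*$ be known. For $\varepsilon\le\varepsilon_0/2$, repeated calls of Algorithm 1 find an $\varepsilon$-optimal point with*
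$$O\Big(\Big(n\ln(2n)+\sum_i\sqrt{\frac{L_i}{n\sigma}}\Big)\ln\frac{\varepsilon_0}\varepsilon\Big)$$
*gradients, without knowledge of the $L_i$.*

3. *Suppose that each $\nabla f_i$ is $L_i$-Lipschitz, and let $\bar L=\frac1n\sum_iL_i$. Let $p$ divide $n$, and put $N_p=p\ln(2p)+R\sqrt{p\bar L/\varepsilon}$. Then $O(nN_p/p)$ component gradients and $O(N_p\ln(2N_p))$ trials suffice.*

**Proof.** For part 1, uniform continuity on $B$ allows concave moduli with $\omega_i(0+)=0$. Equation (2) can be written as
$$\varepsilon\sqrt{N_*}=\frac Rn\sum_i\omega_i\big(r_i(n\varepsilon/N_*)\big).$$
The right-hand side tends to zero along those $\varepsilon\to0$ for which $N_*\ge1$. Hence $N_*=o(\varepsilon^{-2})$.

For part 2, start call $s=1,2,\dots$ at the previous output. Use the accuracy $\varepsilon_s=2^{-s}\varepsilon_0$ and the radius $2\sqrt{\varepsilon_s/\sigma}$, which is valid by the growth condition. Every call has $N_*=2\sum_i\sqrt{L_i/(n\sigma)}$.

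For part 3, apply the algorithm to the averages over $p$ groups of equal size. One group gradient costs $n/p$ component gradients. The Cauchy–Schwarz inequality gives $N_*\le R\sqrt{p\bar L/\varepsilon}$ for the grouped problem. $\square$

Part 3 lets one trade gradients against values. In the leading terms, $p$ groups divide the number of gradients by $\sqrt p$ and multiply the number of trials by about $\sqrt p$.

### 3.3. Optimality of the number of gradients

We compare Algorithm 1 with arbitrary randomized algorithms that know $h,x^0,R,\varepsilon$ and the modulus of each component. A *value call* returns $f_i(x)$. A *gradient call* returns $f_i(x)$ and $\nabla f_i(x)$. The index $i$ and the point $x\in\mathbb R^m$ are chosen adaptively and without restriction.

**Theorem 3.** *Fix $n,R,\varepsilon$, any moduli $\omega_1,\dots,\omega_n$, and any integer $Q\ge0$. There is a dimension $m$ with the following property. Suppose a randomized algorithm makes at most $Q$ value calls and at most $10^{-4}(n+N_*)$ gradient calls. Then there is a problem (1) with $\|x^0-x_*\|\le R$, in which each $f_i$ is differentiable with modulus $\omega_i$ on $\mathbb R^m$, such that the output fails to be $\varepsilon$-optimal with probability at least $1/2$.*

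Some restriction of $Q$ relative to $m$ is necessary, because about $m$ values approximate a gradient by finite differences.

**Proof.** Take $x^0=0$. We construct a random problem from vectors as in Lemma 4. Let $P$ bound the number of calls plus one, so that the output counts as a submitted point. Once $J$ and $\gamma$ are specified, choose $D$ so large that (4) holds with probability at least $1/2$, and put $m=JD$. We show that the algorithm fails whenever (4) holds. Averaging then gives a fixed problem with the required property.

*Case 1: $N_*<1600n$.* There are at most $n/2$ gradient calls. Take $J=n$ and $\gamma=1/(25\sqrt n)$. Let $h$ be the indicator function of the ball of radius $R$ about $0$, and put
$$f_i(x)=-\frac{5\sqrt n\,\varepsilon}R\langle v_i,x\rangle.$$
These functions have every modulus, and $F_*=-5\varepsilon$. The player of Lemma 4 can simulate the algorithm by disclosing $v_i$ at a gradient call to $f_i$. Under (4), a feasible output satisfies
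$$\sum_i\langle v_i,x\rangle\le R\sqrt{n/2}+n\gamma R\le\tfrac34R\sqrt n.$$
Its error is therefore at least $5\varepsilon/4$. An infeasible output has infinite error.

*Case 2: $N_*\ge1600n$.* Put $N=\lfloor N_*/1600\rfloor\ge n$. There are at most $N/2$ gradient calls. Let $\theta_i=r_i(n\varepsilon/N)$. By Lemma 2,
$$\sum_i\Big\lfloor\frac R{20\theta_i\sqrt N}\Big\rfloor\ge\frac{\sqrt{NN_*}}{20}-n\ge N.$$
We can therefore choose integers $0\le M_i\le R/(20\theta_i\sqrt N)$ with $\sum_iM_i=N$. Put $\rho_i=20\theta_iM_i^{3/2}$. Then $\sum_i\rho_i^2\le R^2$.

*The functions.* Take $J=N$ and $\gamma=1/(80N^{3/2})$. Label the random vectors $v_{ij}$, $1\le j\le M_i$. Let $X_i$ be the sum of the subspaces belonging to component $i$, and let $y_i$ be the projection of $x$ onto $X_i$. For $1\le k\le M_i$ and $y\in X_i$, define
$$q_i^k(y)=\max\Big\{\|y\|-\rho_i,\ \max_{j\le k}\big(\langle v_{ij},y\rangle-4j\theta_i\big)\Big\},$$
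$$f_i^k(x)=\frac{\omega_i(\theta_i)}2\min_{y\in X_i}\Big\{q_i^k(y)+\frac{\|y-y_i\|^2}{2\theta_i}\Big\}.$$
Set $h=0$, $q_i=q_i^{M_i}$ and $f_i=f_i^{M_i}$. If $M_i=0$, set $f_i=0$.

We use the following standard facts about the Moreau envelope, with parameter $\theta$, of a convex $1$-Lipschitz function $q$ [19]:

- It is convex, and its gradient is $1/\theta$-Lipschitz and has norm at most $1$.
- It lies between $q-\theta/2$ and $q$, and it has the same minimum and minimizers as $q$.
- The minimum defining it is attained within distance $\theta$ of its argument.

Over a distance $t$, the gradient of $f_i$ thus changes by at most $\omega_i(\theta_i)\min\{1,t/\theta_i\}$. By (3), $f_i$ has modulus $\omega_i$.

Each $q_i$ is coercive and $q_i(0)<0$, so its minimizers have norm at most $\rho_i$. The components act on orthogonal subspaces. Hence $F$ has a minimizer of norm at most $R$, and $F_*=\frac1n\sum_i\min f_i$. Evaluating $q_i$ at $-\frac{\rho_i}{2\sqrt{M_i}}\sum_jv_{ij}$ gives

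$$\min q_i\le-\frac{\rho_i}{2\sqrt{M_i}}=-10M_i\theta_i.\tag{16}$$

*The simulation.* The vectors $v_{ij}$ are orthonormal. By rotational invariance, $f_i(x)$ is determined by $\|y_i\|$ and the numbers $\langle v_{ij},x\rangle$. The player of Lemma 4 can therefore supply all function values.

At the $k$th gradient call to component $i$, with $k\le M_i$, the player has $v_{ik}$ disclosed and returns $\nabla f_i^k(x)$. Later calls to that component are answered exactly. The player stops if (4) is ever violated.

We check that the answer $\nabla f_i^k(x)$ is correct under (4). When $x$ is submitted, all $v_{ij}$ with $j\ge k$ are undisclosed.

- If $\|y_i\|\le2\rho_i$, their inner products with $x$ have absolute value at most $2\gamma\rho_i\le\theta_i/2$. At $y_i$, each affine piece with $j>k$ is then at least $3\theta_i$ below piece $k$.
- If $\|y_i\|>2\rho_i$, each such piece is at most $\|y_i\|/2-4\theta_i$ at $y_i$. It is then at least $3\theta_i$ below $\|y_i\|-\rho_i$.

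All pieces are $1$-Lipschitz, so $q_i=q_i^k$ within distance $3\theta_i/2$ of $y_i$. Their envelopes agree within distance $\theta_i/2$ of $y_i$. Thus $\nabla f_i(x)=\nabla f_i^k(x)$, and under (4) the simulated run is the true run.

*The error.* Call component $i$ *unfinished* if it receives fewer than $M_i$ gradient calls. There are at most $N/2$ such calls in all, so the numbers $M_i$ of the unfinished components sum to at least $N/2$.

For an unfinished component, $v_{iM_i}$ is undisclosed at the output $x$. If $\|y_i\|\le2\rho_i$, then $q_i(y_i)\ge-4M_i\theta_i-\theta_i/2$. Otherwise $q_i(y_i)>0$. In both cases the envelope is at least $-5M_i\theta_i$. By (16),
$$f_i(x)-\min f_i\ge\frac52M_i\theta_i\omega_i(\theta_i)=\frac{5n\varepsilon M_i}{2N}.$$
Summing over the unfinished components gives $F(x)-F_*\ge5\varepsilon/4$. $\square$

## 4. Conclusion

For convex problems of the form (1) with a known distance bound and exact function values, the dimension-independent number of component gradients lies between constant multiples of $n+N_*$ and $n\ln(2n)+N_*$. One deterministic algorithm attains the upper bound for all moduli at once. Thus, when $N_*\ge n\ln(2n)$, random sampling and knowledge of the smoothness constants can reduce the worst-case number of gradients by at most a constant factor.

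The result is useful when values are much cheaper than gradients. One example is a sum whose terms are held by different machines: a trial needs one scalar from each machine, while an update needs one vector from one machine. The constants have not been optimized, and no claim is made about numerical performance.

Two questions remain open. The first is whether the additive term $n\ln n$ can be reduced. The second is how few function values a deterministic algorithm needs in order to attain the optimal number of gradients.
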